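# The Log-Additive Progress Bound from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a new proof of the main theorem of Dekel, Shalev-Shwartz and Singer (2005), which bounds from below the progress of their log-additive regression update. The standard argument makes two successive estimates: it linearizes a logarithm, and then separates the coordinates by Jensen's inequality. We show that the second estimate can be dropped. When the change in loss is written using the weights *after* the update, one termwise application of $\log z\le z-1$ yields the theorem. The same calculation gives the slack exactly and sharpens the bound for the log-loss. We also include short proofs of the accompanying results on the additive update and on convergence.

## 1. Introduction

We consider the problem of fitting a linear regressor $\mathbf x\mapsto\boldsymbol\lambda\cdot\mathbf x$ to examples $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)\in\mathbb R^n\times\mathbb R$. The discrepancy on example $i$ is $\delta_i=\boldsymbol\lambda\cdot\mathbf x_i-y_i$, and the objective is $\mathrm{Loss}(\boldsymbol\lambda)=\sum_iL(\delta_i)$. Dekel et al. (2005) studied the *log-loss* and the *exp-loss*,

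$$L_{\log}(\delta;\varepsilon)=\log(1+e^{\delta-\varepsilon})+\log(1+e^{-\delta-\varepsilon}),\qquad L_{\exp}(\delta)=e^{\delta}+e^{-\delta},$$

as well as the *comb-loss* $L_{\log}(\delta;\varepsilon_1)+e^{-\varepsilon_2}L_{\exp}(\delta)$. Additive constants play no role here and are left out. Their Theorem 1 guarantees a decrease in loss on each iteration of a boosting-style update, whether it changes one coordinate or many. This theorem is our subject.

Its proof comes from Collins, Schapire and Singer (2002). Each logistic term is estimated by a chain of the form

$$\log\bigl(1+q(e^{\theta}-1)\bigr)\;\le\;q(e^{\theta}-1)\;\le\;q\sum_jp_j(e^{d_j}-1),\qquad \theta=\sum_jp_jd_j. \tag{1}$$

The first step is the inequality

$$\log z\le z-1\qquad(z>0), \tag{2}$$

and the second is Jensen's inequality. This is the simplest earlier proof that we know. The same pair of estimates appears in the surrogate constructions of Zhang, Kwok and Yeung (2007) and Lange and Zhou (2010). Another route passes through a property of a multivariate function. Yuille and Rangarajan (2003) obtain iterative scaling from concavity after a change of variables. Laude and Patrinos (2022) double the variables and recover the parallel update within their theory of anisotropic smoothness.

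Our proof uses only Eq. (2), in a single step. We write the change in loss as an average of logarithms of certain positive numbers. The average of the numbers themselves, minus one, turns out to be the right end of Eq. (1). No intermediate exponential bound is needed, and no convexity or smoothness lemma.

Two classical ideas lie behind this. One is Pólya's proof of the arithmetic-geometric mean inequality, which normalizes the numbers before linearizing (see Steele, 2004, Chapter 2). The other is the variational formula for the logarithm of a sum, familiar from the EM algorithm (Neal and Hinton, 1998). Related relative-entropy arguments for iterative scaling were given by Csiszár (1989) and Byrne (1993). Our observation is that the updated weights serve both ideas at once, so that the two estimates in Eq. (1) become one.

Section 2 contains the new proof and can be read on its own. Sections 3 and 4 complete the batch analysis by standard methods, treating the additive update and then convergence. Section 5 assesses how much has been saved. The online bounds of Dekel et al. are independent of these results and are not treated.

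## 2. Progress of the Log-additive Update

We begin by symmetrizing the sample. For $1\le i\le m$ put $(\mathbf x_{m+i},y_{m+i})=(-\mathbf x_i,-y_i)$. The log-loss is then

$$\mathrm{Loss}(\boldsymbol\lambda)=\sum_{i=1}^{2m}\log\bigl(1+e^{\delta_i-\varepsilon}\bigr).$$

The algorithm is given a set $\mathcal A\subseteq\mathbb R^n_+$ of *templates*, each of which satisfies

$$\sum_{j=1}^na_j|x_{i,j}|\le1\qquad\text{for all } i. \tag{3}$$

It starts from $\boldsymbol\lambda=\mathbf 0$ and repeats the iteration in Figure 1.

> **Weights:** $\;q_i=e^{\delta_i-\varepsilon}/(1+e^{\delta_i-\varepsilon})\quad(1\le i\le 2m)$
>
> **Sums:** $\;W_j^-=\sum_{i:\,x_{i,j}>0}q_i|x_{i,j}|,\qquad W_j^+=\sum_{i:\,x_{i,j}<0}q_i|x_{i,j}|$
>
> **Template:** choose $\mathbf a\in\mathcal A$ maximizing $B=\sum_ja_j\bigl(\sqrt{W_j^-}-\sqrt{W_j^+}\bigr)^2$
>
> **Update:** $\;r_j=\sqrt{W_j^+/W_j^-},\qquad\Lambda_j=a_j\log r_j,\qquad\boldsymbol\lambda'=\boldsymbol\lambda+\boldsymbol\Lambda$

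*Figure 1: One log-additive iteration for the log-loss.*

For $i\le m$, our $q_i$ and $q_{m+i}$ are the weights $q_i^-$ and $q_i^+$ of Dekel et al., so the sums and the update coincide with theirs. By symmetry, $W_j^-$ and $W_j^+$ are both positive unless feature $j$ vanishes on the whole sample. In that case both are zero and we set $r_j=1$.

**Theorem 1 (Dekel et al., 2005, Theorem 1)** *For every $\boldsymbol\lambda\in\mathbb R^n$ and every $\mathbf a\in\mathbb R^n_+$ satisfying Eq. (3), the update in Figure 1 gives*

$$\mathrm{Loss}(\boldsymbol\lambda)-\mathrm{Loss}(\boldsymbol\lambda')\;\ge\;\sum_{j=1}^na_j\Bigl(\sqrt{W_j^-}-\sqrt{W_j^+}\Bigr)^2 .$$

**Proof** Put $p_{i,j}=a_j|x_{i,j}|$ and $r_{i,j}=r_j^{\operatorname{sign}(x_{i,j})}$. By Eq. (3) we may add an entry $p_{i,0}\ge0$, with $r_{i,0}=1$, so that

$$\sum_{j=0}^np_{i,j}=1\qquad\text{and}\qquad\sum_{j=0}^np_{i,j}\log r_{i,j}=\boldsymbol\Lambda\cdot\mathbf x_i .$$

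Let $q_i'$ be the weight at $\boldsymbol\lambda'$. The $i$th term of the loss equals $-\log(1-q_i)$, and the update adds $\boldsymbol\Lambda\cdot\mathbf x_i$ to the log-odds $\log\frac{q_i}{1-q_i}$. The change $D_i$ in that term therefore has two expressions,

$$D_i\;=\;\log\frac{1-q_i}{1-q_i'}\;=\;\sum_{j=0}^np_{i,j}\log\frac{q_ir_{i,j}}{q_i'} .$$

Average them with coefficients $1-q_i'$ and $q_i'$, and apply Eq. (2) termwise. The denominators cancel, leaving

$$D_i\;\le\;(1-q_i)+\sum_{j=0}^np_{i,j}\,q_ir_{i,j}-1\;=\;q_i\sum_{j=1}^np_{i,j}(r_{i,j}-1). \tag{4}$$

Summed over $i$, the right-hand side is

$$\sum_{j=1}^na_j\Bigl(W_j^-(r_j-1)+W_j^+(r_j^{-1}-1)\Bigr)=-\sum_{j=1}^na_j\Bigl(\sqrt{W_j^-}-\sqrt{W_j^+}\Bigr)^2.\qquad\blacksquare$$

For the other losses it suffices to check Eq. (4). In the case of the exp-loss, the $i$th term and its weight are both $q_i=e^{\delta_i}$. Hence

$$0=q_i'\sum_{j=0}^np_{i,j}\log\frac{q_ir_{i,j}}{q_i'}\;\le\;q_i\sum_{j=0}^np_{i,j}r_{i,j}-q_i',$$

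which is Eq. (4) for $D_i=q_i'-q_i$. Moreover, Eq. (4) holds for arbitrary positive $r_j$ and is linear in the pair $(D_i,q_i)$. It therefore passes to positive combinations of loss terms, when the weights $q_i$ are combined in the same way. This proves the theorem for the comb-loss, for weighted examples, and for losses whose type or insensitivity varies between examples.

Since the proof makes only one estimate, the slack can be read off from it.

**Corollary 2** *For the unweighted log-loss, let $\Delta$ and $B$ be the left and right sides in Theorem 1. Draw $i$ uniformly from $\{1,\dots,2m\}$. Given $i$, let $Y$ equal $(1-q_i)/(1-q_i')$ with probability $1-q_i'$, and $q_ir_{i,j}/q_i'$ with probability $q_i'p_{i,j}$ for $0\le j\le n$. Then*

$$\Delta-B=2m\,\mathbb E[\,Y-1-\log Y\,]\qquad\text{and}\qquad\Delta\ge-2m\log\Bigl(1-\frac B{2m}\Bigr).$$

*The last bound exceeds $B$ whenever $B>0$.*

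**Proof** The equalities in the preceding proof say that $\mathbb E\log Y=-\Delta/(2m)$ and $\mathbb EY=1-B/(2m)$. This gives the identity, and also $B<2m$. Applying Eq. (2) to $Y/\mathbb EY$ gives $\mathbb E\log Y\le\log\mathbb EY$, which is the stated bound. It exceeds $B>0$ because Eq. (2) is strict for $z\ne1$. ∎

## 3. Progress of the Additive Update

We return to the original $m$ examples and allow them weights $\nu_i>0$, so that $\mathrm{Loss}(\boldsymbol\lambda)=\sum_i\nu_iL(\delta_i)$. Define a potential $\Phi$ and constants $c_i$ by

$$\text{log-loss: }\ \Phi=\mathrm{Loss},\ \ c_i=\nu_i;\qquad\text{exp-loss: }\ \Phi=\log\Bigl(\mathrm{Loss}+2\sum_i\nu_i\Bigr),\ \ c_i=1 .$$

Templates $\mathbf a\in\mathbb R^n_+$ must now satisfy

$$\sum_{i,j}c_i\,a_j\,x_{i,j}^2\le2. \tag{5}$$

The additive update computes $W_j=-\partial_j\Phi(\boldsymbol\lambda)$, chooses a template maximizing $\sum_ja_jW_j^2$, and takes the step $\Lambda_j=a_jW_j$. With unit weights this is exactly the algorithm of Dekel et al.

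For both losses, at every point and for every $\mathbf v\in\mathbb R^n$,

$$\mathbf v^{\mathsf T}\nabla^2\Phi\,\mathbf v\le\frac12\sum_ic_i(\mathbf v\cdot\mathbf x_i)^2. \tag{6}$$

For the log-loss this holds because $L''_{\log}$ is a sum of two terms of the form $q(1-q)\le1/4$. The exp-loss case, which Dekel et al. leave implicit, is verified in Appendix A.

**Theorem 3 (Dekel et al., 2005, Theorem 2)** *Under Eq. (5), the additive update satisfies*

$$\Phi(\boldsymbol\lambda)-\Phi(\boldsymbol\lambda+\boldsymbol\Lambda)\ge\frac12\sum_ja_jW_j^2 .$$

**Proof** Write $Q=\sum_ja_jW_j^2$. The Cauchy–Schwarz inequality gives $(\boldsymbol\Lambda\cdot\mathbf x_i)^2\le Q\sum_ja_jx_{i,j}^2$. By Taylor's theorem and Eqs. (5) and (6),

$$\Phi(\boldsymbol\lambda+\boldsymbol\Lambda)-\Phi(\boldsymbol\lambda)\le-Q+\frac14\sum_ic_i(\boldsymbol\Lambda\cdot\mathbf x_i)^2\le-\frac Q2.\qquad\blacksquare$$

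## 4. Regularization and Convergence

Fix $\nu>0$ and add the penalty $\nu\sum_jR(\lambda_j)$ to the loss, where $R$ is $L_{\log}(\cdot\,;0)$ or $L_{\exp}$. For the additive update, $R$ is of the same type as the loss. This amounts to appending the examples $(\mathbf e_j,0)$ with weight $\nu$, where $\mathbf e_j$ is the $j$th unit vector.

Both algorithms run on the enlarged sample, and Eq. (3) or Eq. (5) is required on that sample. Dekel et al. do not restate the template constraints in this setting. Some dependence on $\nu$ is needed for the additive log-loss update to make progress: for fixed templates its first step does not depend on $\nu$, while the penalty for a nonzero step grows linearly in $\nu$.

The next theorem covers the case in which the templates span $\mathbb R^n$, as assumed by Dekel et al. Its proof is the usual limit-point argument, as in Collins et al. (2002).

**Theorem 4 (Dekel et al., 2005, Theorem 3)** *Suppose that for each $j$ some template has $a_j>0$. Then the iterates $\boldsymbol\lambda_t$ of either algorithm converge to the unique minimizer $\boldsymbol\lambda^\star$ of the regularized loss.*

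**Proof** The function $R$ is strictly convex with $R(s)\ge|s|$, and the other loss terms are convex and positive. The regularized loss thus has bounded sublevel sets and exactly one stationary point, its minimizer $\boldsymbol\lambda^\star$.

For the log-additive update put $\Phi=\mathrm{Loss}$ and $b_j=\bigl(\sqrt{W_j^-}-\sqrt{W_j^+}\bigr)^2$, and note that $W_j^--W_j^+=\partial_j\mathrm{Loss}$. For the additive update put $b_j=W_j^2/2$. In both cases $b_j$ is continuous in $\boldsymbol\lambda$ and vanishes exactly where $\partial_j\mathrm{Loss}$ does. By Theorems 1 and 3 and the greedy choice of template,

$$0\le a_j\,b_j(\boldsymbol\lambda_t)\le\Phi(\boldsymbol\lambda_t)-\Phi(\boldsymbol\lambda_{t+1})\qquad\text{for all }\mathbf a\in\mathcal A\text{ and all } j.$$

The loss never increases, so the iterates are bounded. Since $\Phi$ is bounded below, the right-hand side tends to zero, and hence $b_j(\boldsymbol\lambda_t)\to0$ for every $j$. Every limit point is therefore stationary, and so equals $\boldsymbol\lambda^\star$. ∎

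## 5. Discussion

We have proved the log-additive progress bound, for all templates and all three losses, without the Jensen step. The saving is modest in length, because the argument in Eq. (1) is already short. It lies in the number of estimates and in what they presuppose. Reduced to first principles, Eq. (1) needs two successive linearizations, the second hidden inside Jensen's inequality. Our proof needs one, and everything around it is an identity.

There is a limit to how much more can be removed. Appendix A shows that Theorem 1 implies the weighted arithmetic-geometric mean inequality, so any proof of the theorem also yields a proof of that inequality. The one estimate we make is the same one that Pólya's proof makes.

## Appendix A. Technical Proofs

**Proof of Eq. (6) for the exp-loss:** Let $g(\delta)=\log(e^\delta+e^{-\delta}+2)$. Then $g'(\delta)=\tanh(\delta/2)$, $g''=(1-g'^2)/2$, and $\Phi=\log\sum_i\nu_ie^{g(\delta_i)}$. Put $h_i=\mathbf v\cdot\mathbf x_i$ and $w_i=g'(\delta_i)h_i$, and let $\pi$ be the probability vector with $\pi_i$ proportional to $\nu_ie^{g(\delta_i)}$. Differentiating twice gives

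$$\mathbf v^{\mathsf T}\nabla^2\Phi\,\mathbf v=\frac12\sum_i\pi_i(h_i^2-w_i^2)+\mathrm{Var}_\pi(w).$$

Since $|w_i|\le|h_i|$ and $\pi_i\le1$, the first term is at most $\frac12\sum_i(h_i^2-w_i^2)$. The second is at most $\frac14(\max_iw_i-\min_iw_i)^2\le\frac12\sum_iw_i^2$. These bounds add up to $\frac12\sum_ih_i^2$. ∎

**Proof that Theorem 1 implies the arithmetic-geometric mean inequality:** Multiplying the log-loss statement by $e^\varepsilon$ and letting $\varepsilon\to\infty$ gives the exp-loss statement, so we may use the latter. Let $\mathbf p$ be a probability vector, let $r_1,\dots,r_n>0$, and put $G=\prod_jr_j^{p_j}$. Take $\boldsymbol\lambda=\mathbf 0$, the template $(1,\dots,1)$, and the examples $(\mathbf p,-T)$ and $(\mathbf e_j,-s_j)$ for $1\le j\le n$. Then Eq. (3) holds, and

$$W_j^-=p_je^{T}+e^{s_j},\qquad W_j^+=p_je^{-T}+e^{-s_j}.$$

For each $T$, the ratio $W_j^+/W_j^-$ takes every positive value as $s_j$ varies. Choose $s_j$ so that it equals $r_j^2$. In the difference between the two sides of the theorem, the terms containing $s_j$ cancel, and we are left with

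$$e^{T}\Bigl(\sum_jp_jr_j-G\Bigr)+e^{-T}\Bigl(\sum_j\frac{p_j}{r_j}-\frac1G\Bigr)\ge0 .$$

Dividing by $e^T$ and letting $T\to\infty$ gives $G\le\sum_jp_jr_j$. ∎
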